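# A Short Proof of the Xu–Roach Criterion for Convergence of Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the criterion of Xu and Roach for strong convergence of steepest descent to a zero of a bounded quasi-accretive operator, satisfying their condition (I), on a uniformly smooth Banach space. One estimate, read off from the definition of the modulus of smoothness, gives both boundedness and convergence of the iterates. As in the original proof, sufficiency requires a bound on the steps that depends on the function in the criterion. An example shows that this dependence cannot be removed.

## 1. Introduction

This note gives a short proof of the theorem of Xu and Roach [9, Theorem 1] that decides when the process

$$
x_{n+1}=x_n-t_nAx_n,\qquad t_n>0,\quad t_n\to0,\quad \sum_{n=0}^{\infty}t_n=\infty \tag{$*$}
$$

converges strongly to a solution of $Ax=0$.

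Throughout, $X$ is a real uniformly smooth Banach space. For each $x\in X$ there is then exactly one $Jx\in X^*$ with $\|Jx\|=\|x\|$ and $\langle x,Jx\rangle=\|x\|^2$. An operator $A:X\to X$ is *bounded* if it maps bounded sets to bounded sets. It is *quasi-accretive* if its zero set $N(A)$ is nonempty and

$$
\langle Ax,J(x-p)\rangle\ge0\qquad(x\in X,\ p\in N(A)). \tag{1.1}
$$

Write $\Phi$ for the set of strictly increasing functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. If the right side of (1.1) can be replaced by $\phi(\|x-p\|)\|x-p\|$ for some $\phi\in\Phi$, then $A$ is *strongly quasi-accretive*. The criterion of [9] asks for this stronger inequality only along the iterates. Neither $A$ nor $\phi$ is assumed continuous.

Variants and extensions are due to Chidume [1], Zhou and Jia [11], Morales and Chidume [4], and Zhou [10], among others. Two methods are established for results of this type, and both estimate the square of the distance to the solution.

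(i) One expands $\|x+y\|^2$ by an inequality valid in uniformly smooth spaces, such as that of Reich [6] or of Xu and Roach [8]. The proof in [9] uses the latter. It obtains boundedness by contradiction in two cases, proves that the distances converge by an interval-crossing argument, and finally shows that their limit is zero.

(ii) One combines $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ with the theorem that $J$ is uniformly continuous on bounded sets. Once the iterates are known to be bounded, a lemma on recursive inequalities gives convergence. This is the simplest earlier method known to us. Kohlenbach and Powell [3] and Powell and Wiesnet [5] give streamlined quantitative accounts. (Our comparison is with [3, 5, 9]; we have not had access to the full texts of [1, 4, 10, 11].)

It is natural to ask how much of this the theorem needs. The proof below uses no inequality for the squared norm, no continuity of $J$, and no auxiliary lemma. The point $x_n$ is the midpoint of $x_{n+1}$ and $x_n+t_nAx_n$. The criterion says that the second of these is farther from the solution than $x_n$ is. The definition of uniform smoothness then makes the first one nearer, provided the step is small and $x_n$ is not already close. We apply this observation at a large radius to get boundedness, and at a small radius to get convergence.

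The individual devices have precedents. Playing $\|u+w\|$ against $\|u-w\|$ is standard in greedy approximation; see [7, p. 336] and [2, Section 2]. The use of two radii $r$ and $2r$ occurs in the proof of [5, Lemma 3.1], and our estimate (2.5) has the form of the hypothesis of [3, Lemma 3.4]. The ball on which we bound $A$ and the idea of the necessity proof come from [9]. What we contribute is their combination into a short and complete proof.

## 2. Main Results

The modulus of smoothness of $X$ is

$$
\rho_X(\tau)=\sup\left\{\tfrac12\bigl(\|x+y\|+\|x-y\|\bigr)-1:\ \|x\|=1,\ \|y\|\le\tau\right\},
$$

and uniform smoothness means that $\rho_X(\tau)/\tau\to0$ as $\tau\to0^+$. After scaling, the definition reads

$$
\|u+w\|+\|u-w\|\le2\|u\|+2\|u\|\rho_X(\tau)\qquad\text{if }\|w\|\le\tau\|u\|. \tag{2.1}
$$

**Definition 1** ([9]). A quasi-accretive operator $A$ satisfies *condition* (I) if, for $x\in X$ and $p\in N(A)$, the equality $\langle Ax,J(x-p)\rangle=0$ forces $Ax=0$.

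We state the two directions separately, to display the order of the quantifiers. It is the order used in the proof in [9]; see Remark 1.

**Theorem 1** (Xu and Roach). *Let $X$ be a real uniformly smooth Banach space, and let $A:X\to X$ be a bounded quasi-accretive operator satisfying condition* (I). *Let $x_0\in X$ and $x^*\in N(A)$.*

(a) *If a sequence generated by $(*)$ from $x_0$ converges strongly to $x^*$, then there is $\phi\in\Phi$ such that*

$$
\langle Ax_n-Ax^*,J(x_n-x^*)\rangle\ge\phi(\|x_n-x^*\|)\,\|x_n-x^*\|\qquad(n\ge0). \tag{2.2}
$$

(b) *Conversely, for each $\phi\in\Phi$ there is $T(x_0)>0$ with the following property. Every sequence generated by $(*)$ from $x_0$ that satisfies* (2.2), *and has $t_n\le T(x_0)$ for all $n$, converges strongly to $x^*$. The number $T(x_0)$ depends only on $X$, $A$, $x_0$, $\phi$ and an upper bound $R>0$ for $\|x_0-x^*\|$.*

*Proof.* Put $d_n=\|x_n-x^*\|$, and when $d_n>0$ put

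$$
a_n=\langle Ax_n,J(x_n-x^*)\rangle/d_n .
$$

Then (2.2) says that $a_n\ge\phi(d_n)$ whenever $d_n>0$.

*Necessity.* Suppose $d_n\to0$. If $d_n>0$ then $Ax_n\ne0$, since otherwise the sequence would stay at $x_n\ne x^*$ forever. Hence $a_n>0$, by (1.1) and condition (I). Define $\phi(0)=0$ and

$$
\phi(r)=r\,\min\bigl(\{1\}\cup\{a_n/d_n:\ d_n\ge r\}\bigr)\qquad(r>0). \tag{2.3}
$$

The minimum is over a finite set of positive numbers, and this set shrinks as $r$ grows. So the minimum is positive and nondecreasing in $r$, and $\phi\in\Phi$. Taking $r=d_n>0$ gives $\phi(d_n)\le a_n$.

*Sufficiency.* Let $M>0$ bound $\|Ay\|$ on the ball $\|y-x_0\|\le3R$, so that $\|Ax_n\|\le M$ whenever $d_n\le2R$. By uniform smoothness, for each $r>0$ there is $\sigma(r)>0$ such that

$$
tM\le r\quad\text{and}\quad 4R\,\rho_X(tM/r)\le\tfrac12\,t\,\phi(r)\qquad\text{for }0<t\le\sigma(r). \tag{2.4}
$$

Set $T(x_0)=\sigma(R)$, and let $\{x_n\}$ be as in (b).

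*Step I.* We claim that for every $r>0$,

$$
d_{n+1}\le\max\bigl\{2r,\ d_n-\tfrac12t_n\phi(r)\bigr\}\qquad\text{if }d_n\le2R\text{ and }t_n\le\sigma(r). \tag{2.5}
$$

If $d_n<r$, then $d_{n+1}\le d_n+t_nM\le2r$. If $d_n\ge r$, put $u=x_n-x^*$ and $w=t_nAx_n$. By (2.2),

$$
\|u+w\|\ge\langle u+w,Ju\rangle/d_n=d_n+t_na_n\ge d_n+t_n\phi(r).
$$

By (2.1) with $\tau=t_nM/r$, and then (2.4),

$$
\|u+w\|+\|u-w\|\le2d_n+4R\,\rho_X(t_nM/r)\le2d_n+\tfrac12t_n\phi(r).
$$

Since $\|u-w\|=d_{n+1}$, subtraction gives (2.5).

*Step II.* With $r=R$, (2.5) shows by induction that $d_n\le2R$ for all $n$. Now take any $r>0$, and choose $N$ so that $t_n\le\sigma(r)$ for $n\ge N$. Iterating (2.5) from $N$ gives

$$
d_n\le\max\Bigl\{2r,\ 2R-\tfrac12\phi(r)\sum_{k=N}^{n-1}t_k\Bigr\}\qquad(n\ge N). \tag{2.6}
$$

The series diverges, so $d_n\le2r$ for all large $n$. Hence $x_n\to x^*$. $\square$

*Remark 1.* The step bound in [9, (2.6)–(2.8)] is built from $X$, $A$, $x_0$ and $\phi^{-1}(\|Ax_0\|)$. Whenever this last number is defined, our bound needs no further data. Indeed, (2.2) at $n=0$ gives $\phi(d_0)\le\|Ax_0\|$, so any $R>0$ with $\phi(R)\ge\|Ax_0\|$ may be used, without knowledge of $x^*$. The proof above also covers the case in which $\|Ax_0\|$ is outside the range of $\phi$, where the formula of [9] is undefined.

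*Remark 2.* The sufficiency proof uses neither (1.1) nor condition (I); compare [9, Remark 2]. It needs $A$ to be bounded only on one ball, and $\phi$ only to be nondecreasing and positive on $(0,\infty)$. Both directions apply to an operator defined on a subset of $X$, provided that the iterates stay in that subset.

## 3. Consequences and Concluding Remarks

The proof has three immediate by-products.

(i) Let $A:X\to X$ be bounded and strongly quasi-accretive, with zero $x^*$. Then (2.2) holds along every sequence with one fixed $\phi$, so $(*)$ converges to $x^*$ whenever all $t_n\le T(x_0)$. Moreover, (2.6) is an error bound. If $t_k\le\sigma(r)$ for $k\ge N$, then

$$
\|x_n-x^*\|\le2r\qquad\text{as soon as}\qquad\sum_{k=N}^{n-1}t_k\ge\frac{4R}{\phi(r)}.
$$

Rates of a similar form, involving a modulus of continuity of $J$, are given in [3, 5].

(ii) The step bound serves only to keep the iterates bounded. Under the hypotheses of Theorem 1, a sequence generated by $(*)$ converges strongly to $x^*$ if and only if it is bounded and satisfies (2.2) for some $\phi\in\Phi$. For the "if" part, take $R>\sup_nd_n$ and omit the first sentence of Step II.

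(iii) Formula (2.3) also gives the necessity half of [9, Theorem 2], in any normed space. Suppose that $\{x_n\}$ lies in the domain of a mapping $S$ and converges to a point of its fixed point set $F(S)$. Put $d_n=\operatorname{dist}(x_n,F(S))$ and $a_n=\|x_n-Sx_n\|$. Then $d_n\to0$, and $a_n>0$ whenever $d_n>0$. So (2.3) defines $\phi\in\Phi$ with $\|x_n-Sx_n\|\ge\phi(\operatorname{dist}(x_n,F(S)))$ for all $n$.

*Remark.* The wording of [9, Theorem 1] could be read as asserting that one number $T(x_0)$ works for all $\phi$ at once. That is not what is proved there, and it is false even in the Euclidean plane.

To see this, regard $\mathbb C$ as a real Hilbert space. Let $h(s)=1/q$ if $s$ is rational with denominator $q$ in lowest terms, and let $h(s)=1$ otherwise. Define

$$
Az=\bigl(h(|z|^2)+i|z|\bigr)z .
$$

Then $A$ is bounded, and $\langle Az,z\rangle=h(|z|^2)|z|^2>0$ for $z\ne0$. Thus $N(A)=\{0\}$, and $A$ is quasi-accretive and satisfies condition (I). Start at $x_0=\sqrt2$ and write $s_n=|x_n|^2$, so that

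$$
s_{n+1}=s_n\bigl[(1-t_nh(s_n))^2+t_n^2s_n\bigr].
$$

Fix $b=2^{-k}$ with an integer $k\ge2$. We choose the steps so that

$$
s_n=2+(2n-3)b\qquad(n\ge1). \tag{3.1}
$$

First, $s_1=2-4t_0+6t_0^2$ equals $2$ at $t_0=0$ and is less than $2-b$ at $t_0=b$. So some $t_0\in(0,b)$ gives $s_1=2-b$.

Next suppose that (3.1) holds for some $n\ge1$. Then $s_n>1$ is an odd multiple of $b$, so $h(s_n)=b$. With $y=t_ns_n$,

$$
s_{n+1}-s_n=(1+b^2/s_n)\,y^2-2by .
$$

The right side is less than $2b$ at $y=\sqrt b$, and is at least $4b-4b\sqrt b\ge2b$ at $y=2\sqrt b$. We can therefore obtain $s_{n+1}=s_n+2b$ with

$$
\sqrt b/s_n\le t_n\le2\sqrt b/s_n .
$$

By (3.1), these steps tend to zero and have infinite sum, and all of them are at most $2\sqrt b$. Condition (2.2) holds with $\phi(r)=br$, and yet $|x_n|\to\infty$. Since $b$ can be arbitrarily small while $A$ and $x_0$ stay fixed, the step bound in Theorem 1(b) cannot be chosen independently of $\phi$.
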